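# ON THE ALMOST SURE CONVERGENCE OF A PROJECTION ALGORITHM WITH UNBOUNDED INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an inertial algorithm for variational inequalities that uses, at each step, one projection and one noisy value of a Lipschitz mapping defined on the whole space. For parameter sequences satisfying a mild regularity condition, we find necessary and sufficient conditions for almost sure weak convergence on all solvable monotone problems in separable Hilbert spaces. The feasible set is any closed convex set, and the conditions force the inertial parameters $\alpha_n$ to be unbounded. A similar criterion holds in finite dimensions for pseudo-monotone mappings with a Hölder derivative, under a boundedness assumption. No regular choice works for all Lipschitz pseudo-monotone mappings. For affine monotone problems with an error bound, including all matrix games, and suitable piecewise constant parameters, the mean square distance from the last iterate to the solution set is $O(1/\alpha_n)$. This order is sharp, and it can be made $O(n^{-1}\log^{2+\varepsilon}n)$ without knowing any constant of the problem.

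**Keywords** Stochastic variational inequality, inertial method, reflected gradient method, last iterate, pseudo-monotone mapping.

**MSC(2020)** 47J20, 62L20, 65K15, 90C33.

## 1. Introduction

Let $H$ be a separable real Hilbert space, let $C\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$. The variational inequality problem asks for $z\in C$ with

$$\langle Fz,x-z\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

We write $S$ for its solution set. The mapping $F$ is called

(i) monotone if $\langle Fx-Fx',x-x'\rangle\ge0$ for all $x,x'\in H$;

(ii) pseudo-monotone on $C$ if $\langle Fx',x-x'\rangle\ge0$ implies $\langle Fx,x-x'\rangle\ge0$ for all $x,x'\in C$.

The metric projection $P_C$ is nonexpansive. For $x\in C$ and $a\in H$, the vector $q=x-P_C(x-a)$ satisfies

$$\|q\|^2\le\langle a,q\rangle,\qquad\|q\|\le\|a\|.\tag{1.2}$$

The solutions of (1.1) are the zeros of the residual $r(x)=\|x-P_C(x-Fx)\|$.

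Korpelevich's extragradient method [14] solves monotone Lipschitz problems with two projections per step. Malitsky [18] showed that one is enough:

$$x_{n+1}=P_C\big(x_n-\beta F(2x_n-x_{n-1})\big).$$

Liu and Qin [16] placed the more general step

$$y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=P_C(x_n-\beta_nFy_n)\tag{1.3}$$

inside a hybrid projection method for pseudo-monotone problems. Unusually, they allow any $\alpha_n>0$, and they report that inertia speeds up their experiments. Their proof, however, treats inertia as a vanishing error. It infers $\alpha_n\|x_n-x_{n-1}\|\to0$ from $\|x_n-x_{n-1}\|\to0$, which is justified for bounded $\alpha_n$. This leaves open whether large inertia in (1.3) can achieve anything that bounded inertia cannot.

We answer this question for problems in which $F$ is observed with noise. For constrained problems of this kind, the convergence theorems for the iterates that we know need an additional ingredient:

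- a strengthening of (pseudo-)monotonicity that excludes general bilinear games [12];
- batches of samples whose sizes tend to infinity [3, 4, 11];
- an oracle that is Lipschitz in mean square and can be evaluated at two points with the same sample [19];
- Tikhonov regularization, which relies on monotonicity [15].

See [13] for recent work on last-iterate rates in the monotone case.

The closest results concern $C=H=\mathbb R^d$. Hsieh, Iutzeler, Malick and Mertikopoulos [10] proved almost sure convergence of the extragradient method with a long exploration step $\gamma_n$ and a short update step $\beta_n$, provided that

$$\sum\beta_n^2<\infty,\qquad\sum\beta_n\gamma_n=\infty,\qquad\sum\beta_n\gamma_n^2<\infty.\tag{1.4}$$

With tuned steps, they also obtained the mean square rate $O(1/n)$ for affine mappings. Hsieh, Antonakopoulos, Cevher and Mertikopoulos [9] treated a version with one evaluation per step. These theorems are for unconstrained problems, and the theorem of [10] is still quoted with that restriction in [21]. There is a reason for it. A projected exploration step is nonlinear in the noise, so it can have a bias of order $\gamma_n$, which is also the order of its benefit.

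In this paper we show that the step (1.3), with $x_{n+1}=z_n$ and $\gamma_n=\alpha_n\beta_n$, removes the restriction. For parameters that are regular in the sense of (2.1) below, we prove the following.

1. The iterates converge weakly almost surely on every solvable monotone Lipschitz problem, over every closed convex set, if and only if (1.4) holds (Theorems 2.1 and 3.1). With bounded $\alpha_n$, no deterministic step sizes have this property, whether regular or not.

2. For pseudo-monotone mappings with a $\nu$-Hölder derivative, in finite dimensions and under a boundedness assumption, the exact criterion is (1.4) with $\gamma_n^{1+\nu}$ in place of $\gamma_n^2$. Lipschitz continuity alone is not enough. We know of no earlier almost sure convergence theorem for this constrained class that avoids all four ingredients above.

3. For affine monotone problems with an error bound, and suitable piecewise constant parameters, $\mathbb E\operatorname{dist}(x_n,S)^2=O(1/\alpha_n)$, and this order is sharp (Theorem 2.2 and Example 3.5). In this setting inertia determines the speed, and nearly linear growth of $\alpha_n$ gives the optimal statistical rate up to logarithms.

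When $C=H$, our iteration is the one in [9], and the sufficient conditions (1.4) come from [9, 10]. What is new is the treatment of constraints, the necessity of the conditions, and the constrained rate. The price is that $F$ is sampled at points that may lie outside $C$.

Our Lyapunov function combines Malitsky's telescoping term [18] with Fukushima's gap function [7]. We estimate the latter by comparison with a proximal point, an idea used for minimization by Davis and Drusvyatskiy [5]. Unbounded extrapolation also appears in [1], where it serves to average gradients in stochastic minimization.

Three lemmas will be used.

**Lemma 1.1** (Opial; see [2]). *If $\|x_n-z\|$ converges for every $z$ in a nonempty set $S$, and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 1.2** (conditional Borel–Cantelli lemma; see [8]). *Let $\{X_n\}$ be nonnegative, uniformly bounded and adapted to a filtration $\{\mathcal F_n\}$. Almost surely, $\sum X_n=\infty$ if and only if $\sum\mathbb E[X_n\mid\mathcal F_{n-1}]=\infty$.*

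The third is a borderline case of the bisection argument behind the sewing lemma [6].

**Lemma 1.3.** *Let $X_n$, $n\in\mathbb Z$, be square integrable random vectors in $H$, with $X_{n+1}=X_n$ outside a fixed finite set of indices. Suppose that $\sum_i\mathbb E\|X_{i+l}-X_i\|^2\le lQ$ for $1\le l\le m$. For a $\Lambda$-Lipschitz mapping $f:H\to H$, put*

$$I_f(i,l)=\sum_{n=i}^{i+l-1}\langle f(X_n)-f(X_i),X_{n+1}-X_n\rangle.$$

*Then $\sum_i\mathbb E|I_f(i,l)|\le\frac12\Lambda lQ\lceil\log_2l\rceil$ for $1\le l\le m$.*

**Proof.** We have $I_f(i,1)=0$. For $l\ge2$, let $l_1=\lceil l/2\rceil$ and $l_2=l-l_1$. Then

$$I_f(i,l)=I_f(i,l_1)+I_f(i+l_1,l_2)+\langle f(X_{i+l_1})-f(X_i),X_{i+l}-X_{i+l_1}\rangle.$$

The expected absolute values of the last term sum over $i$ to at most $\frac12\Lambda(l_1+l_2)Q$. Since $\lceil\log_2l_1\rceil=\lceil\log_2l\rceil-1$, induction finishes the proof. □

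## 2. The algorithm and its convergence

We make three standing assumptions.

(a) $F:H\to H$ is $L$-Lipschitz continuous and pseudo-monotone on $C$.

(b) $S\ne\emptyset$.

(c) The noise $\xi_n$ is $\mathcal F_{n+1}$-measurable for a filtration $\{\mathcal F_n\}$. With $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, it satisfies $\mathbb E_n\xi_n=0$ and $\mathbb E_n\|\xi_n\|^2\le\sigma^2(1+\|y_n\|^2)$.

**Algorithm 2.1.** (Stochastic Inertial Reflected Gradient Algorithm)

**Initialization:** Choose $x_0,x_1\in C$ and deterministic sequences $\alpha_n\ge0$, $\beta_n>0$. Set $n=1$.

**Step 1:** Form $y_n=x_n+\alpha_n(x_n-x_{n-1})$ and observe one sample $g_n=Fy_n+\xi_n$.

**Step 2:** Compute $x_{n+1}=P_C(x_n-\beta_ng_n)$.

**Step 3:** Increase $n$ by one and return to Step 1.

Put $\gamma_n=\alpha_n\beta_n$. We call the parameters *regular* if, for some $\kappa\ge1$ and all $n$,

$$\beta_{n+1}\le\beta_n\le\kappa\beta_{n+1},\qquad\gamma_{n+1}\le\gamma_n.\tag{2.1}$$

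For $\nu\in(0,1]$, we consider the condition

$$\sum\beta_n^2<\infty,\qquad\sum\beta_n\gamma_n=\infty,\qquad\sum\beta_n\gamma_n^{1+\nu}<\infty,\tag{C$_\nu$}$$

and the following two classes of problems.

**(M)** $F$ is monotone.

**(P$_\nu$)** $\dim H<\infty$, and $F$ is differentiable with $\|F'(x)-F'(x')\|\le M\|x-x'\|^\nu$ on $H$. In addition, either $C$ is bounded, or both $F$ and the conditional variances $\mathbb E_n\|\xi_n\|^2$ are uniformly bounded.

**Remark 2.1.** Since $\beta_n\gamma_n=\alpha_n\beta_n^2$, condition (C$_\nu$) forces $\sup\alpha_n=\infty$. For $\alpha_n=n^a$ and $\beta_n=n^{-b}$ with $0\le a\le b$, condition (C$_1$) reads

$$b>\tfrac12,\qquad2b-1\le a<\tfrac12(3b-1).$$

The choice $a=1/3$, $b=2/3$ satisfies (C$_\nu$) for every $\nu\in(0,1]$.

For the rest of this section the parameters are regular and satisfy (C$_\nu$) for some $\nu$. In particular, $\gamma_n>0$ and $\gamma_n\to0$. The letter $K$ denotes deterministic constants independent of the iteration indices. Write $d_n=x_{n+1}-x_n$ and $\delta_n=\|y_n-x_n\|$. By induction all iterates are square integrable, and for $n\ge2$,

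$$\|d_n\|\le\beta_n\|g_n\|,\qquad\delta_n\le\kappa\gamma_n\|g_{n-1}\|,\qquad\mathbb E_n\|g_n\|^2\le K(1+\|x_n\|^2+\delta_n^2).\tag{2.2}$$

For every square integrable $\mathcal F_n$-measurable $w\in C$, nonexpansiveness of $P_C$ gives

$$\tfrac12\mathbb E_n\|x_{n+1}-w\|^2\le\tfrac12\|x_n-w\|^2-\beta_n\langle Fy_n,x_n-w\rangle+\tfrac12\beta_n^2\mathbb E_n\|g_n\|^2.\tag{2.3}$$

We will see that inertia lowers the squared distance to a solution in proportion to $-\langle Fx_n,d_n\rangle$. Near the boundary of $C$ this quantity can be negative even in conditional mean, because noise pushes the iterate inward. A gap function compensates for these fluctuations. Define, for the analysis only,

$$a_n=\gamma_{n+1}Fx_n,\quad p_n=P_C(x_n-a_n),\quad q_n=x_n-p_n,\quad D_n=\langle Fx_n,q_n\rangle,$$

$$G_n=\max_{w\in C}\big\{\langle a_n,x_n-w\rangle-\tfrac12\|x_n-w\|^2\big\}=\langle a_n,q_n\rangle-\tfrac12\|q_n\|^2.\tag{2.4}$$

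Then $0\le G_n\le\frac12\|a_n\|^2$, and

$$G_n\le\gamma_{n+1}D_n,\qquad\|q_n\|^2\le\gamma_{n+1}D_n,\qquad D_n\ge\tfrac12\gamma_{n+1}r(x_n)^2\ \text{ if }\gamma_{n+1}\le1.\tag{2.5}$$

The first two inequalities follow from (2.4) and (1.2). For the third, take $w=(1-\gamma_{n+1})x_n+\gamma_{n+1}P_C(x_n-Fx_n)$ in (2.4). By (1.2), this gives $G_n\ge\frac12\gamma_{n+1}^2r(x_n)^2$.

**Lemma 2.1.** *Let $n\ge2$, and let $z\in S$ be square integrable and $\mathcal F_n$-measurable. Put $h_n=Fy_n-Fx_n-\alpha_n(Fx_n-Fx_{n-1})$, and make one of the following choices:*

(A) *$\psi(x)=\langle Fx,x-z\rangle$ and $\rho_n=\beta_n\|h_n\|\|x_n-z\|$;*

(B) *if $F$ is monotone, $\psi(x)=\langle Fz,x-z\rangle$ and $\rho_n=L\gamma_n(1+\alpha_n)\|d_{n-1}\|^2$.*

*Define*

$$\begin{aligned}\Phi_n&=\tfrac12\|x_n-z\|^2+\gamma_n\psi(x_{n-1})+\langle a_{n-1},d_{n-1}\rangle-G_n,\\ T_n&=\beta_n\langle Fy_n-Fx_n,q_n\rangle+\mathbb E_n\langle a_{n+1}-a_n,q_n+d_n\rangle.\end{aligned}$$

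*Then*

$$\mathbb E_n\Phi_{n+1}\le\Phi_n-\beta_nD_n+\rho_n+\beta_n^2\mathbb E_n\|g_n\|^2-T_n.\tag{2.6}$$

**Proof.** In both cases $\psi\ge0$ on $C$. We claim that

$$\beta_n\langle Fy_n,x_n-z\rangle\ge\gamma_n\big(\psi(x_n)-\psi(x_{n-1})\big)-\langle a_{n-1},d_{n-1}\rangle-\rho_n.\tag{2.7}$$

In case (A), this follows from the definition of $h_n$, from $\psi(x_n)\ge0$, and from the identity

$$\langle Fx_n-Fx_{n-1},x_n-z\rangle=\psi(x_n)-\psi(x_{n-1})-\langle Fx_{n-1},d_{n-1}\rangle.$$

In case (B), monotonicity gives

$$\langle Fy_n,x_n-z\rangle\ge\psi(y_n)-\alpha_n\langle Fy_n,d_{n-1}\rangle.$$

Since $\psi$ is affine, $\psi(y_n)\ge\alpha_n(\psi(x_n)-\psi(x_{n-1}))$. Also $\|Fy_n-Fx_{n-1}\|\le L(1+\alpha_n)\|d_{n-1}\|$. This proves (2.7).

Next, use $w=p_n$ in the maximum that defines $G_{n+1}$. Since $x_{n+1}-p_n=q_n+d_n$, we get

$$\langle a_n,d_n\rangle-G_{n+1}\le\tfrac12\|x_{n+1}-p_n\|^2-\langle a_n,q_n\rangle-\langle a_{n+1}-a_n,q_n+d_n\rangle.$$

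By (2.3) with $w=p_n$,

$$\mathbb E_n\big[\langle a_n,d_n\rangle-G_{n+1}\big]\le-G_n-\beta_nD_n-T_n+\tfrac12\beta_n^2\mathbb E_n\|g_n\|^2.$$

Add (2.3) with $w=z$, and use (2.7) and $\gamma_{n+1}\psi(x_n)\le\gamma_n\psi(x_n)$. This gives (2.6). □

**Theorem 2.1.** *Assume (a)–(c), and let the parameters of Algorithm 2.1 be regular.*

(i) *Under* (M) *and* (C$_1$)*, almost surely $r(x_n)\to0$ and $\{x_n\}$ converges weakly to a point of $S$.*

(ii) *Under* (P$_\nu$) *and* (C$_\nu$)*, almost surely $\{x_n\}$ converges to a point of $S$.*

**Proof.** Fix a deterministic $z\in S$. In case (i), put $\nu=1$ and use choice (B). In case (ii), use choice (A).

*Step 1: the error terms.* Let

$$U_n=1+\max_{k\le n}\mathbb E\|x_k-z\|^2,\qquad\varepsilon_n=\beta_n^2+\beta_n\gamma_n^{1+\nu}+\gamma_{n+1}-\gamma_{n+2}.$$

Then $\sum\varepsilon_n<\infty$. By (2.2), $\mathbb E\|g_n\|^2\le KU_n+K\gamma_n^2\mathbb E\|g_{n-1}\|^2$. As $\gamma_n\to0$, induction yields

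$$\mathbb E\|g_n\|^2\le KU_n.\tag{2.8}$$

Set $e_n=\rho_n+\beta_n^2\mathbb E_n\|g_n\|^2+|T_n|$. We show that

$$\mathbb Ee_n\le K\varepsilon_nU_n.\tag{2.9}$$

We have $\|q_n\|\le\gamma_n\|Fx_n\|$ and $\|a_{n+1}-a_n\|\le L\gamma_n\|d_n\|+(\gamma_{n+1}-\gamma_{n+2})\|Fx_n\|$. Hence (2.2), (2.8) and the Cauchy–Schwarz inequality give

$$\mathbb E|T_n|\le K\big[\beta_n\gamma_n^2+(\beta_n\gamma_n+\gamma_{n+1}-\gamma_{n+2})(\gamma_n+\beta_n)\big]U_n\le K\varepsilon_nU_n.$$

In case (i), $\mathbb E\rho_n\le K(\beta_n^2\gamma_n+\beta_n\gamma_n^2)U_n$, so (2.9) holds.

In case (ii),

$$h_n=\alpha_n\int_0^1\big[F'(x_n+t\alpha_nd_{n-1})-F'(x_n-td_{n-1})\big]d_{n-1}\,dt.$$

Thus $\|h_n\|$ is bounded both by $2L\alpha_n\|d_{n-1}\|$ and by $M\alpha_n(1+\alpha_n)^\nu\|d_{n-1}\|^{1+\nu}$. Using $\|x_n-z\|\le\|d_{n-1}\|+\|x_{n-1}-z\|$, we obtain

$$\rho_n\le2L\gamma_n\|d_{n-1}\|^2+K\beta_n\gamma_n(\beta_n+\gamma_n)^\nu\|g_{n-1}\|^{1+\nu}\|x_{n-1}-z\|.$$

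By (P$_\nu$), either $\|x_{n-1}-z\|\le K$ or $\mathbb E_{n-1}\|g_{n-1}\|^2\le K$. Either way, $\mathbb E[\|g_{n-1}\|^{1+\nu}\|x_{n-1}-z\|]\le KU_n$. Considering $\beta_n\le\gamma_n$ and $\beta_n>\gamma_n$ separately shows that $\beta_n\gamma_n(\beta_n+\gamma_n)^\nu\le K\varepsilon_n$. So (2.9) holds again.

*Step 2: convergence of the distances.* The definition of $\Phi_n$ gives

$$\big|\Phi_n-\tfrac12\|x_n-z\|^2\big|\le K\gamma_n\big(1+\|x_n-z\|^2+\|d_{n-1}\|^2\big).\tag{2.10}$$

Summing (2.6) in expectation, we find

$$\mathbb E\|x_n-z\|^2\le K+K\gamma_nU_n+K\sum_{k<n}\varepsilon_kU_k.$$

Since $\gamma_n\to0$, this implies $U_n\le K+K\sum_{k<n}\varepsilon_kU_k$. The discrete Gronwall inequality shows that $\{U_n\}$ is bounded. Consequently,

$$\sup_n\mathbb E\|g_n\|^2<\infty,\qquad\sum\mathbb E\big(e_n+\|d_n\|^2+\beta_nD_n\big)<\infty.\tag{2.11}$$

By (2.6), $\Phi_n-\sum_{2\le k<n}e_k$ is a supermartingale. It is bounded in $L^1$, so $\Phi_n$ converges almost surely. Since $d_n\to0$ almost surely, (2.10) shows that $\{x_n\}$ is bounded and that $\|x_n-z\|$ converges.

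Apply this to a countable dense subset of $S$, and put $\lambda_n=\beta_n\gamma_{n+1}$. Together with (2.5), we obtain, on one event of probability one,

$$\lim_n\|x_n-z\|\text{ exists for all }z\in S,\qquad\sum\lambda_nr(x_n)^2<\infty.\tag{2.12}$$

Since $\sum\lambda_n=\infty$, we have $\liminf r(x_n)=0$. In finite dimensions, some subsequence therefore converges to a point of $S$, and by (2.12) the whole sequence does. This proves (ii).

*Step 3: a one-step estimate for the residual in case (i).* Let $N_C$ be the normal cone operator. Then $B=F+N_C$ is maximal monotone and has zero set $S$; see [2]. Define

$$R(x)=\inf\{\|x-w\|^2+\|u\|^2:u\in Bw\},\qquad R_n=R(x_n).$$

The function $\sqrt R$ is 1-Lipschitz. Choosing $w=P_C(x-Fx)$ and $u=x-w-Fx+Fw$ gives $R(x)\le Kr(x)^2$. Conversely, $u\in Bw$ implies $w=P_C(w+u-Fw)$, so that $r(x)\le(2+L)\|x-w\|+\|u\|$. Thus $r(x)^2\le KR(x)$.

Fix $w$ and $u\in Bw$. Let $w'=(I+\beta_nB)^{-1}w$ and $u'=(w-w')/\beta_n\in Bw'$. Monotonicity gives $\|u'\|\le\|u\|$. Moreover $w'=P_C(w-\beta_nFw')$, and so

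$$R_{n+1}\le\|x_n-w-\beta_n(g_n-Fw')\|^2+\|u\|^2.$$

Since $F$ is monotone and Lipschitz,

$$\begin{aligned}\langle Fy_n-Fw',x_n-w\rangle&\ge-L(\delta_n+\beta_n\|u\|)\|x_n-w\|,\\ \|Fw'\|&\le\|Fx_n\|+L\|x_n-w\|+L\beta_n\|u\|.\end{aligned}$$

With $\theta=\|x_n-w\|^2+\|u\|^2$, it follows that

$$\mathbb E_nR_{n+1}\le\theta+2L\beta_n\delta_n\sqrt\theta+K\beta_n^2\big(\theta+\|Fx_n\|^2+\mathbb E_n\|g_n\|^2\big).$$

Take the infimum over a countable dense subset of the graph of $B$. Since $R_n\le\|x_n-z\|^2$, Step 2 gives

$$\mathbb E_nR_{n+1}\le R_n+2L\beta_n\delta_n\sqrt{R_n}+\tau_n,\qquad\tau_n\ge0,\quad\sum\mathbb E\tau_n<\infty.\tag{2.13}$$

*Step 4: the residual tends to zero.* Fix a rational $\eta>0$ and put $s_n=\sqrt{R_n+\eta^2}$. By concavity of the square root and (2.13),

$$\mathbb E_ns_{n+1}\le s_n+L\beta_n\delta_n+\tau_n/(2\eta).$$

We have $|s_{n+1}-s_n|\le\|d_n\|$. Hence $\sum(s_{n+1}-\mathbb E_ns_{n+1})$ and $\sum\beta_n(\delta_n-\mathbb E_{n-1}\delta_n)$ are $L^2$-bounded martingale series, and they converge almost surely. By (2.2) and (2.11),

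$$\mathbb E_{n-1}\delta_n\le K\gamma_n(1+\|x_{n-1}\|+\delta_{n-1}),\qquad\sum_{n\ge3}\beta_n\gamma_n\mathbb E\delta_{n-1}\le K\sum\beta_n\gamma_n^2<\infty.$$

Also $\sum(\beta_n\gamma_n-\lambda_n)<\infty$, and $\{x_n\}$ is almost surely bounded. So, almost surely, there are a finite $K'$ and a convergent series $\sum\zeta_n$ such that

$$s_{n+1}\le s_n+K'\lambda_n+\zeta_n.\tag{2.14}$$

For large $n$, let $k(n)$ be the last index $k\le n$ with $R_k\le\eta^2$. By (2.12), $k(n)\to\infty$ and

$$\sum_{i=k(n)}^n\lambda_i\le\lambda_{k(n)}+\eta^{-2}\sum_{i>k(n)}\lambda_iR_i\to0.$$

Summing (2.14) from $k(n)$ to $n-1$ gives $\limsup s_n\le\sqrt2\,\eta$. Hence $R_n\to0$ and $r(x_n)\to0$ almost surely.

The graph of $B$ is sequentially closed in the weak-strong topology. Therefore every weak sequential cluster point of $\{x_n\}$ lies in $S$. Now (2.12) and Lemma 1.1 prove (i). □

For affine mappings, choice (A) gives $\rho_n=0$. The projection still leaves the terms $T_n$, and bounding them one at a time is too wasteful for a sharp rate. In the next proof we treat their sum as a line integral along the trajectory.

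**Theorem 2.2.** *Assume (a)–(c). Let $Fx=Ax+b$ be affine and monotone, and suppose that for some $\mu>0$,*

$$\operatorname{dist}(x,S)\le\mu\,r(x),\quad\forall x\in C.\tag{2.15}$$

*Let the parameters be regular, satisfy* (C$_1$)*, be constant on each interval $2^j\le n<2^{j+1}$, and satisfy $n\beta_n\gamma_n\to\infty$. Then $\alpha_n\to\infty$ and*

$$\mathbb E\operatorname{dist}(x_n,S)^2=O(1/\alpha_n).$$

**Proof.** Put $u_n=\mathbb E\operatorname{dist}(x_n,S)^2$. Write $\alpha,\beta,\gamma$ for the parameters on the $j$-th interval, and let $m=\lfloor\alpha\rfloor$ and $J=\lceil\log_2m\rceil$.

We have $2^j\beta^2\to0$ and $2^j\beta\gamma\to\infty$. So $\alpha\to\infty$, and $\alpha=\gamma^2/(\beta\gamma)\le2^j$ for large $j$. By (C$_1$), the nonincreasing sequence $\{\gamma_{2^j}\}$ is summable, and hence $j\gamma\to0$. Therefore

$$\gamma J\to0\quad\text{as }j\to\infty.\tag{2.16}$$

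From now on $j$ is large. In particular, $m\ge2$, $\gamma J\le1$ and $\gamma LJ\le1/4$.

Fix $2^j\le k\le N\le2^{j+1}-2$. The set $S$ is closed and convex, so we may put $z=P_Sx_k$ and

$$V=\max_{k\le n\le N}\mathbb E\|x_n-z\|^2,\qquad\Sigma=\beta\sum_{n=k}^{N-1}\mathbb ED_n,\qquad\Theta=(N-k+1)\beta^2.$$

By (2.11), $\mathbb E\|g_n\|^2\le K$, and $\mathbb E\|d_n\|^2\le K\beta^2$ for $n\ge k-1$. No constant below depends on $j$, $k$ or $N$.

*Step 1: reduction to a line integral.* Use choice (A) in Lemma 2.1. For $k\le n\le N$,

$$\Phi_n=\tfrac12\|x_n-z\|^2+\big(\gamma\psi(x_n)-G_n\big)-\gamma\langle Ad_{n-1},x_n-z\rangle.$$

Taking $w=z$ in (2.4) gives $\gamma\psi(x_n)-G_n\le\frac12\|x_n-z\|^2$. In the other direction, $\langle Fz,q_n\rangle\le\langle Fz,x_n-z\rangle\le\psi(x_n)$, so

$$G_n\le\gamma\psi(x_n)+\gamma\langle A(x_n-z),q_n\rangle-\tfrac12\|q_n\|^2\le\gamma\psi(x_n)+\tfrac12\gamma^2L^2\|x_n-z\|^2.$$

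Since $\gamma L\le1/4$, we conclude that

$$\tfrac14\|x_n-z\|^2-\|d_{n-1}\|^2\le\Phi_n\le2\|x_n-z\|^2+\|d_{n-1}\|^2.\tag{2.17}$$

The mapping $q(x)=x-P_C(x-\gamma Fx)$ is 3-Lipschitz and vanishes on $S$, and $q_n=q(x_n)$ for $k-1\le n\le N$. Put $t_n=\langle Ad_n,q_n\rangle$. For $k\le n<N$,

$$\mathbb ET_n=\gamma\,\mathbb E\big[\langle Ad_{n-1},q_n\rangle+\langle Ad_n,q_n+d_n\rangle\big]\ge\gamma\,\mathbb E(t_{n-1}+t_n)-K\beta^2.$$

The end terms satisfy $\mathbb E|t_{k-1}|+\mathbb E|t_{N-1}|\le K(V+\beta^2)$. Summing (2.6) and using (2.17), we obtain

$$\tfrac14\mathbb E\|x_N-z\|^2+\Sigma\le2u_k+2\gamma\,\mathbb E\Big|\sum_{n=k}^{N-1}t_n\Big|+K\gamma V+K\Theta.\tag{2.18}$$

*Step 2: increments of the trajectory.* For $n\in\mathbb Z$, let $X_n=x_{\min\{\max\{n,k\},N\}}$. Define

$$\Delta_l=\sum_{i\in\mathbb Z}\mathbb E\|X_{i+l}-X_i\|^2,\qquad Q=\max_{1\le l\le m}\Delta_l/l<\infty.$$

We claim that

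$$Q\le K(V+\Sigma+\Theta).\tag{2.19}$$

Let $1\le l\le m$, and consider a window with $k\le i<i+l\le N$. For $i\le n<i+l$, we have $\beta Fy_n=\beta Fx_n+\gamma Ad_{n-1}$. Monotonicity, (2.4) with $w=x_n$, and (2.5) give

$$-\langle Fx_n,x_n-x_i\rangle\le\langle Fx_i,x_i-x_n\rangle\le D_i+\frac1{2\gamma}\|x_n-x_i\|^2.$$

In the notation of Lemma 1.3, with empty sums equal to zero,

$$\sum_{n=i}^{i+l-1}\langle Ad_{n-1},x_n-x_i\rangle=I_{A^*}(i,l-1)+\sum_{n=i}^{i+l-2}\langle Ad_n,d_n\rangle\ge I_{A^*}(i,l-1).$$

Summing (2.3) over the window with $w=x_i$ therefore yields

$$\mathbb E\|x_{i+l}-x_i\|^2\le2l\beta\,\mathbb ED_i+\frac1\alpha\sum_{l'=1}^{l-1}\mathbb E\|x_{i+l'}-x_i\|^2+2\gamma\,\mathbb E|I_{A^*}(i,l-1)|+Kl\beta^2.$$

At most $2l$ other windows contribute to $\Delta_l$, and each contributes at most $4V$. Sum over $i$, and use Lemma 1.3 and $l\le\alpha$. We get

$$\Delta_l/l\le8V+2\Sigma+\tfrac12Q+\gamma LJQ+K\Theta.$$

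Since $\gamma LJ\le1/4$, maximizing over $l$ proves (2.19).

*Step 3: the line integral.* The mapping $f=A^*q$ is $3L$-Lipschitz. Each increment belongs to exactly $m$ windows of length $m$, so

$$m\sum_{n=k}^{N-1}t_n=\sum_{k-m<i<N}\big[I_f(i,m)+\langle f(X_i),X_{i+m}-X_i\rangle\big].$$

The last inner product is at most $\frac L2(\|q(X_i)\|^2+\|X_{i+m}-X_i\|^2)$ in absolute value. By (2.5) and $\alpha\le2m$,

$$\sum_{k-m<i<N}\mathbb E\|q(X_i)\|^2\le9mV+\alpha\Sigma\le m(9V+2\Sigma).$$

Lemma 1.3 and (2.19) now give

$$\mathbb E\Big|\sum_{n=k}^{N-1}t_n\Big|\le\tfrac32LJQ+\tfrac L2(9V+2\Sigma+Q)\le KJ(V+\Sigma+\Theta).$$

Insert this into (2.18). By (2.16), for large $j$,

$$\tfrac14\mathbb E\|x_N-z\|^2+\Sigma\le2u_k+\tfrac18(V+\Sigma)+K\Theta.$$

Apply this first with $N$ replaced by an index at which $V$ is attained. That gives $V\le16u_k+K\Theta$, and then $\Sigma\le K(u_k+\Theta)$. By (2.5) and (2.15), there is a constant $K_0\ge1$ such that

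$$u_N+\beta\gamma\sum_{n=k}^{N-1}u_n\le K_0\big(u_k+(N-k+1)\beta^2\big)\tag{2.20}$$

whenever $2^j\le k\le N\le2^{j+1}-2$.

*Step 4: contraction.* Let $\ell=\lceil2K_0^2/(\beta\gamma)\rceil$, so that $(\ell+1)\beta^2\le K/\alpha$. Suppose that $k+\ell\le2^{j+1}-2$. By (2.20), some $n\in[k,k+\ell)$ satisfies $u_n\le(u_k+K/\alpha)/(2K_0)$. Applying (2.20) again, from $n$ to $k+\ell$, gives

$$u_{k+\ell}\le\tfrac12u_k+K/\alpha.$$

Iterate this inequality. Use (2.20) on the last incomplete block, and $u_{n+1}\le2u_n+K\beta^2$ on the last two steps. The result is

$$u_n\le K\big(2^{-(n-2^j)/\ell}u_{2^j}+1/\alpha\big),\qquad2^j\le n\le2^{j+1}.\tag{2.21}$$

Here $2^j/\ell\to\infty$, and $\alpha_{2^{j+1}}\le\kappa\alpha_{2^j}$ by (2.1). Hence $\alpha_{2^{j+1}}u_{2^{j+1}}\le\frac12\alpha_{2^j}u_{2^j}+K$ for large $j$. So $\{\alpha_{2^j}u_{2^j}\}$ is bounded, and (2.21) completes the proof. □

**Corollary 2.1.** *Fix $\varepsilon\in(0,1/3]$. With $j=3+\lfloor\log_2n\rfloor$, let*

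$$\alpha_n=2^jj^{-2-5\varepsilon},\qquad\beta_n=2^{-j}j^{1+3\varepsilon}.$$

*Under (a)–(c) and* (M)*, the iterates converge weakly to a solution almost surely. If, in addition, $F$ is affine and (2.15) holds, then*

$$\mathbb E\operatorname{dist}(x_n,S)^2=O\big(n^{-1}(\log n)^{2+5\varepsilon}\big).$$

*In particular, this rate holds for every affine monotone problem on a polytope in $\mathbb R^d$, and hence for every matrix game.*

**Proof.** Here $\gamma_n=j^{-1-2\varepsilon}$, and (2.1) holds with $\kappa=2$. We have $\sum\beta_n^2<\infty$ and $n\beta_n\gamma_n\ge j^\varepsilon/8$. Moreover, $\sum\beta_n\gamma_n^2=\frac18\sum_{j\ge3}j^{-1-\varepsilon}<\infty$. So Theorems 2.1 and 2.2 apply.

For affine $F$ and polyhedral $C\subseteq\mathbb R^d$, there are $\mu_0,\eta>0$ such that $\operatorname{dist}(x,S)\le\mu_0r(x)$ whenever $x\in C$ and $r(x)\le\eta$ [17, 20]. If $C$ is bounded, (2.15) follows with $\mu=\max\{\mu_0,\operatorname{diam}(C)/\eta\}$. □

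**Remark 2.2.** These parameters do not depend on $L$, $\mu$, $\sigma$ or the number of iterations, although the constant in the bound depends on the problem. No method can improve the power of $n$. Indeed, the problem $Fx=x-\theta$ with Gaussian noise amounts to estimating a normal mean from $n$ samples.

## 3. Examples and sharpness

We now show that the conditions on the parameters are necessary for convergence of the sequence to a solution. Throughout, $H=\mathbb R^2$, identified with $\mathbb C$ when convenient. The $\epsilon_n$ are independent fair signs, and $\mathcal F_n=\sigma(\epsilon_1,\dots,\epsilon_{n-1})$.

**Example 3.1.** Suppose that $\sum\beta_n^2=\infty$. Take $C=\mathbb R^2$, $F=0$ and $\xi_n=(0,\epsilon_n)$. The series $\sum\beta_n\epsilon_n$ diverges almost surely, and so does $\{x_n\}$. This problem satisfies (M) and every (P$_\nu$).

**Example 3.2.** Put $\beta_0=\beta_1$, and suppose that

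$$\Gamma=\sum(\beta_n^2+\alpha_n\beta_n\beta_{n-1})<\infty,\qquad\bar\gamma=\sup\alpha_n\beta_{n-1}<\infty.$$

Let $C$ be the closed unit disk, $Fx=\mathrm i\omega x$, $\xi_n=0$ and $x_0=x_1=1/2$. Choose $\omega>0$ with $2\omega\bar\gamma\le1$ and $4\omega^2\Gamma\le1/8$. This problem satisfies (M) and every (P$_\nu$), and $S=\{0\}$.

By induction, $|y_n|\le2$ and $|d_n|\le2\omega\beta_n$. Since $\langle Fx_n,x_n\rangle=0$,

$$\big||x_n-\beta_nFy_n|^2-|x_n|^2\big|\le4\omega^2(\alpha_n\beta_n\beta_{n-1}+\beta_n^2).$$

So the projection is never active, and $1/8\le|x_n|^2\le3/8$ for all $n$.

**Example 3.3.** Let the parameters be regular, with $\sum\beta_n\gamma_n^2=\infty$. Let $P$ be the projection onto the closed unit disk, and take

$$C=\mathbb R^2,\qquad Fx=Px-(1,0),\qquad\xi_n=(0,2\epsilon_n).$$

Then $F$ is monotone and 1-Lipschitz, and $S=[1,\infty)\times\{0\}$.

Let $v_n$ be the second coordinate of $y_n=x_{n-1}+(1+\alpha_n)d_{n-1}$. Given $\mathcal F_{n-1}$, it takes two equally likely values that differ by $4(1+\alpha_n)\beta_{n-1}\ge4\gamma_n$. Thus $|v_n|\ge\gamma_n$ with conditional probability at least $1/2$. Lemma 1.2, applied to $\beta_n\gamma_n^2\mathbf 1_{\{|v_n|\ge\gamma_n\}}$, shows that $\sum\beta_nv_n^2=\infty$ almost surely.

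Every point $(p_1,p_2)$ of the disk satisfies $1-p_1\ge p_2^2/2$. Hence step $n$ increases the first coordinate of the iterate by at least

$$\frac{\beta_nv_n^2}{2\max\{1,|y_n|^2\}}.$$

Since $|g_n|\le4$, the sequence $\{y_n-x_n\}$ is bounded. If $\{x_n\}$ were bounded, these increases would have an infinite sum, a contradiction. So $\{x_n\}$ is almost surely unbounded.

**Example 3.4.** Let $\nu\in[0,1]$. Let the parameters be regular, with $\sum\beta_n^2<\infty$ and $\sum\beta_n\gamma_n^{1+\nu}=\infty$. Take

$$C=\{(s,t):t\ge0\},\qquad F(s,t)=(\phi(t),1),\qquad\phi(t)=1-\frac1{1+\max\{-t,0\}^{1+\nu}}.$$

The mapping $F$ is bounded and Lipschitz, and it has a $\nu$-Hölder derivative if $\nu>0$. The solution set is the line $t=0$.

The mapping is also pseudo-monotone on all of $\mathbb R^2$. To see this, suppose that $\phi(t)s'+t'\ge0$. We must show that $\phi(t+t')s'+t'\ge0$. This is clear if $s',t'\ge0$. If $s't'\le0$, it holds because $\phi$ is nonincreasing. The case $s',t'<0$ cannot occur.

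Let $x_0=x_1=0$ and $\xi_n=(0,\zeta_n)$, where $\zeta_n=(1+1/\kappa)\epsilon_n$. Write $x_n=(s_n,t_n)$. Then $t_{n+1}=\max\{t_n-\beta_n(1+\zeta_n),0\}$, so

$$t_{n+1}-t_n\le-\beta_n(1+\zeta_n)+3\beta_n\mathbf 1_{\{t_{n+1}=0\}}.$$

Multiply by the nonincreasing weights $w_n=\gamma_{n+3}^{1+\nu}$ and sum. By Abel summation, the partial sums on the left are nonnegative. Also $\sum w_n\beta_n=\infty$, while $\sum w_n\beta_n\zeta_n$ converges almost surely. Therefore $\sum w_n\beta_n\mathbf 1_{\{t_{n+1}=0\}}=\infty$ almost surely. Two applications of Lemma 1.2 give

$$\sum w_n\beta_n\mathbf 1_{\Omega_n}=\infty\ \text{ a.s.},\qquad\Omega_n=\{t_{n+1}=0,\ \epsilon_{n+1}=-1,\ \epsilon_{n+2}=1\}.$$

On $\Omega_n$ we have $t_{n+2}=\beta_{n+1}/\kappa$ and $t_{n+3}=0$. The second coordinate of $y_{n+3}$ is then at most $-\gamma_{n+3}/\kappa$. Hence, for a constant $c>0$,

$$s_{n+3}-s_{n+4}\ge\beta_{n+3}\,\phi(-\gamma_{n+3}/\kappa)\ge c\,w_n\beta_n\quad\text{on }\Omega_n.$$

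The sequence $\{s_n\}$ never increases, so $s_n\to-\infty$ almost surely.

**Theorem 3.1.** *Let $\nu\in(0,1]$. In each case below there is a problem in $\mathbb R^2$ satisfying (a)–(c), with bounded i.i.d. noise (possibly zero) and suitable starting points, on which Algorithm 2.1 almost surely fails to converge to a solution.*

(i) *$\{\alpha_n\}$ is bounded and $\{\beta_n\}$ is arbitrary. The problem can be chosen to satisfy both* (M) *and* (P$_\nu$).

(ii) *The parameters are regular and violate* (C$_1$)*. The problem can be chosen to satisfy* (M).

(iii) *The parameters are regular and violate* (C$_\nu$)*. The problem can be chosen to satisfy* (P$_\nu$).

(iv) *The parameters are any regular sequences. The mapping can be chosen Lipschitz and pseudo-monotone on all of $\mathbb R^2$.*

**Proof.** By Example 3.1, we may assume that $\sum\beta_n^2<\infty$. Example 3.2 then settles (i). It also settles the other cases when $\sum\beta_n\gamma_n<\infty$. If $\sum\beta_n\gamma_n=\infty$, use Example 3.3 for (ii), Example 3.4 for (iii), and Example 3.4 with $\nu=0$ for (iv). □

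The last example shows that the order $1/\alpha_n$ in Theorem 2.2 cannot be improved.

**Example 3.5.** Let the parameters be regular, with $\gamma_n\to0$. Take $C=\mathbb C$, $Fx=\mathrm ix$ and $\xi_n=\epsilon_n$. Then $S=\{0\}$, and (2.15) holds with $\mu=1$. We claim that $u_n=\mathbb E|x_n|^2$ satisfies

$$\limsup_{n\to\infty}\,(1+\alpha_n)u_n>0.$$

Suppose not. Then $u_n\to0$. The proof of (2.8) uses only regularity and $\gamma_n\to0$, so $\mathbb E|g_n|^2\le K$. Put $c_n=\mathbb E[y_n\bar x_n]$. We have $\mathbb E[d_n\bar x_n]=-\mathrm i\beta_nc_n$, and hence

$$c_n=u_n+\alpha_n\mathbb E|d_{n-1}|^2-\mathrm i\alpha_n\beta_{n-1}c_{n-1}.\tag{3.1}$$

Regularity gives $\alpha_n\le\kappa\alpha_{n-1}$, so

$$\alpha_n|c_n|\le\alpha_nu_n+K\gamma_n^2+\kappa^2\gamma_n\alpha_{n-1}|c_{n-1}|.$$

It follows that $\alpha_n|c_n|\to0$. By (3.1), $|\operatorname{Im}c_n|\le\kappa^2\beta_n\alpha_{n-1}|c_{n-1}|=o(\beta_n)$. Therefore

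$$u_{n+1}-u_n=2\beta_n\operatorname{Im}c_n+\mathbb E|d_n|^2\ge(1-o(1))\beta_n^2.$$

So $\{u_n\}$ is eventually strictly increasing, which contradicts $u_n\to0$.
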